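# The Minimax Regret of Linear MDPs under Data-Dependent Safe Sets in Non-Convex Feature Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning (RL) with instantaneous hard constraints, the agent acts inside a safe set that is usually computed from its own data. Roknilamouki et al. (2025) observed that in linear MDPs this dependence can make the covering number of the value functions arbitrarily large, and they controlled it with geometric assumptions. We determine what the dependence costs without such assumptions.

For arbitrary safe sets that change in response to the whole history, we give an algorithm with expected regret $O(d^{7/4}H^{7/2}K^{3/4}\log^{1/4}|\mathcal S|)$ against the best policy allowed in each episode. Here $d$ is the feature dimension, $H$ the horizon, $K$ the number of episodes and $\mathcal S$ the state space. On large state spaces, the dependence on $K$ and $|\mathcal S|$ is optimal up to a constant. The lower bound holds even for a single linear constraint, computed from the data by a deterministic rule that the agent knows. With star-convex features the same problem has regret $\tilde O(\sqrt K)$, so geometry changes the minimax rate itself. For finite action sets, we also show that a class of safe sets admits sublinear regret exactly when its VC dimension is finite.

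## 1. Introduction

Safe RL systems commonly place a safety layer between the agent and the environment. The layer removes the actions that it considers dangerous, and it is refitted as data arrive. The agent therefore has to evaluate a safe set using the samples that produced it.

Roknilamouki et al. (2025) identified the difficulty that this creates in linear MDPs. The analysis of least-squares value iteration (LSVI) by Jin et al. (2020) needs a small sup-norm cover of the value functions, and maximizing over a data-dependent set can destroy that cover. They found this gap in Amani et al. (2021) and repaired it for star-convex feature sets. They then treated some non-star-convex sets under a Local Point Assumption.

Their work leaves open whether the large covering number is a statistical obstacle or a limitation of the proof. It also leaves open what is possible for irregular safe sets, such as those produced by neural networks. For arbitrary safe sets the log-covering number is of order $|\mathcal S|$, and the usual argument gives nothing until $K$ exceeds $|\mathcal S|$.

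Our **first main contribution** is an algorithm, Plan-and-Test (PAT), that needs no assumption on the geometry or on the layer. Its average regret is small after $\mathrm{poly}(d,H)\log|\mathcal S|$ episodes. It uses no uniform concentration.

Our **second main contribution** is a matching lower bound. For fixed $d\ge3$ and $H\ge2$ and large state spaces, the minimax regret is
$$\Theta\big(\min\{K,\ K^{3/4}\log^{1/4}|\mathcal S|\}\big).$$
The layer in the lower bound knows nothing that the agent does not. Reuse of the data alone rules out $\sqrt K$ regret.

Our **third contribution** identifies when $\sqrt K$ regret survives. In a linear MDP, the value functions only need to be covered on polynomially many states at a time. Plain LSVI therefore succeeds for every VC class of safe sets over finitely many actions, whatever its sup-norm covering number. For arbitrary layers, in contrast, every method that consults the layer only at visited states has linear regret.

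**Other related works.** Appendix A discusses further literature and the origins of the techniques.

## 2. Problem formulation

We consider an episodic MDP with horizon $H$ and initial state $s_1$. The state space $\mathcal S$ is finite or countable. The action space $\mathcal A$ is a compact metric space, possibly finite.

**Assumption 2.1 (Linear MDP).** There is a known bounded map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, continuous in the action, such that
$$\mathbb P_h(s'\mid s,a)=\langle\phi(s,a),\mu_h(s')\rangle,\qquad r_h(s,a)=\langle\phi(s,a),\theta_h\rangle\in[0,1].$$
The $\mu_h$ are unknown. The rewards are known (see Remark 5.6).

**Instantaneous hard constraint.** Before episode $k$, a *safety layer* announces non-empty closed sets $\mathcal A_h^k(s)\subseteq\mathcal A$ for all $h$ and $s$. The agent's policy $\pi^k$ may be randomized, but every action must lie in these sets. The layer may depend arbitrarily on the MDP and on the history. We call it *transparent* if it is a deterministic function of the observed states and the agent knows that function.

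**Performance metric.** Let $V_h^{*,k}$ be the optimal value function under the sets of episode $k$. Then
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^{*,k}(s_1)-V_1^{\pi^k}(s_1)\big].$$
The minimax regret is the best worst-case expected regret of a learner that knows $\phi$ and $r$, for the worst choice of $\phi$ and $r$.

The pessimistic estimator of Roknilamouki et al. is one such layer. When a layer estimates a fixed unknown constraint, regret against the true constrained optimum is the sum of $\mathrm{Regret}(K)$ and the value lost through the layer's conservatism. We study the first term, which is where the covering problem arises.

**Normalization.** We may assume that the features span $\mathbb R^d$. By Kiefer and Wolfowitz (1960), there are a finitely supported distribution $\rho$ on $\mathcal S\times\mathcal A$ and linear coordinates in which
$$\mathbb E_\rho[\phi\phi^\top]=I,\qquad \|\phi(s,a)\|^2\le2d\quad\text{for all }(s,a).\tag{1}$$
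We use these coordinates throughout. In particular, $\|w\|^2=\mathbb E_\rho\langle\phi,w\rangle^2$ for every $w$. The known vector $u=\mathbb E_\rho\phi$ equals $\sum_{s'}\mu_h(s')$, so $\langle\phi(s,a),u\rangle=1$ everywhere.

**Notations.** We write $\mu V=\sum_{s'}\mu(s')V(s')$, and $\mathbb P_hF(s,a)$ for the mean of $F$ at the next state, also when $F$ is vector-valued. Norms are Euclidean for vectors and Frobenius for matrices, and $\|x\|_\Sigma=\sqrt{x^\top\Sigma x}$. The letters $c$ and $C$ denote absolute constants.

## 3. Non-Convex Feature Spaces

A *safe-set map* $G$ assigns a non-empty closed set $G(s)\subseteq\mathcal A$ to each state. We measure a class of such maps on finitely many states at a time.

**Definition 3.1 (Empirical dimension).** A class $\mathcal G$ has empirical dimension at most $D$ if the following holds for any $n\ge1$ states and any $\kappa\in(0,1]$. The class splits into at most $(2n/\kappa)^D$ cells such that, for $G,G'$ in one cell, the sets $\phi(s,G(s))$ and $\phi(s,G'(s))$ are within Hausdorff distance $\kappa$ at each of the $n$ states.

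**Lemma 3.2.**

1. Let $\mathcal A$ be finite, and let $\mathcal G$ have VC dimension $D_0$ as a family of subsets of $\mathcal S\times\mathcal A$. Then one can take $D=D_0\log_2(2|\mathcal A|)$.
2. Let $\mathcal G$ consist of linear constraints $\{a:\langle\phi(s,a),\gamma\rangle\le\tau\}$ with costs in $[0,1]$ and a common zero-cost action $a_s^0$ at each state. Let $0<\iota\le\tau\le1$. Suppose that, for each constraint, every feature with cost in $[\tau-\iota,\tau]$ can be moved straight towards $\phi(s,a_s^0)$, inside $\phi(s,\mathcal A)$, until its cost is $\tau-\iota$. Then one can take $D=d\log_2(17d/\iota)$.

**Comparison.** The hypothesis of part 2 is the boundary condition in the Local Point Assumption, and star-convexity implies it with $\iota=\tau$. Part 1 needs no geometry. For example, the estimated sets of Roknilamouki et al. have the form $\langle x,\gamma\rangle+\|x\|_\Sigma\le\tau$ with $x=\phi(s,a)-\phi(s,a_s^0)$. Each is defined by two polynomial inequalities of degree at most two in $x$, so $D_0=O(d^2)$.

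**Example (Autonomous driving).** In the merging experiment of Roknilamouki et al., a collision-avoidance module masks actions and is frozen before learning starts. If that module is a large network retrained on the driving logs, no useful bound on $D$ may be available. The next section handles this case.

## 4. Our Approach

Let $\mathcal S$ be finite. Fix a full-support distribution $\nu$ on $\mathcal S$ and a number $\Gamma>0$ such that
$$\mathrm{KL}\big(\mathbb P_h(\cdot\mid s,a)\,\|\,\nu\big)\le\Gamma\quad\text{for all }h,s,a.$$
The uniform distribution always allows $\Gamma=\log|\mathcal S|$.

Let $\mathcal M$ be the compact convex set of maps $m:\mathcal S\to\mathbb R^d$ for which $\mathbb P^m(\cdot\mid s,a)=\langle\phi(s,a),m(\cdot)\rangle$ is a probability distribution for every $(s,a)$. The algorithm maintains models $\hat\mu_h\in\mathcal M$, with kernels $\hat{\mathbb P}_h$.

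> **Algorithm 1: Plan-and-Test (PAT)**
>
> **Require:** $K,\nu,\Gamma$. Set $\eta=\sqrt{\Gamma/(7dK)}$ and $\epsilon=15\,d^{3/4}H^{5/2}(\Gamma/K)^{1/4}$.
>
> 1. Initialize $\hat\mu_h(s')=\nu(s')u$ for all $h$.
> 2. For $k=1,\dots,K$, run lines 3–7.
> 3. Receive the safe sets. Draw $j\in\{0,1,\dots\}$ with probability $\frac78\cdot8^{-j}$ and set $\sigma=4^j\epsilon$.
> 4. Find a saddle point $(q,A)$ of (2). Let $\pi$ be a safe Markov policy with model occupancy $q$.
> 5. Compute the tests $F_h$ in (3).
> 6. Play $\pi$ and observe $(s_h,a_h,s_{h+1})_{h\le H}$.
> 7. Update each $\hat\mu_h$ by (4).

**Lines 3–4 (Planning).** Let $q=(q_h)$ range over the state-action occupancy measures, in the model $\hat{\mathbb P}$, of policies that obey the current safe sets. Let $A=(A_h)$ range over symmetric positive definite matrices. With $\lambda=\sigma/(2H)$, the planning problem is
$$\max_q\min_A\ \sum_{h=1}^H\Big[\mathbb E_{q_h}r_h+\sigma\big(\mathbb E_{q_h}\|A_h\phi\|+\lambda\operatorname{tr}A_h-\log\det A_h\big)\Big].\tag{2}$$
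The term $\sigma\|A_h\phi\|$ is an exploration bonus. It is defined by the policy about to be played, and not by the past features.

**Line 5 (Tests).** We compute three objects by backward recursion in the model, all equal to zero at step $H+1$. The first is the value function $\hat V_h$ of $\pi$ for the reward $r$. The second is the clipped optimistic value
$$U_h(s)=\min\Big\{H,\ \max_{a\in\mathcal A_h^k(s)}\big[r_h+\sigma\|A_h\phi\|+\hat{\mathbb P}_hU_{h+1}\big](s,a)\Big\}.$$
The third records which directions $\pi$ is predicted to explore. With $\phi_h=\phi(s_h,a_h)$ and $g_h=A_h\phi_h/\|A_h\phi_h\|$, let
$$\Psi_{l,h}(s)=\hat{\mathbb E}^\pi[g_h\phi_h^\top\mid s_l=s]\qquad(l\le h).$$
We stack these into one vector,
$$F_l(s)=\frac1{\sqrt3}\left(\frac{\hat V_l(s)}H,\ \frac{U_l(s)}H,\ \Big(\frac{\Psi_{l,h}(s)}{\sqrt{2dH}}\Big)_{h=l}^H\right).\tag{3}$$
By (1), $\|F_l(s)\|\le1$.

**Lines 6–7 (Interaction and correction).** The model takes a mirror-descent step on its squared error in predicting $F_{h+1}(s_{h+1})$. Define
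$$f_h(x)=\big\langle\hat{\mathbb P}_hF_{h+1}(s_h,a_h)-F_{h+1}(s_{h+1}),\ F_{h+1}(x)\big\rangle,$$
$$\mathrm{KL}_\rho(m\|m')=\mathbb E_{(s,a)\sim\rho}\,\mathrm{KL}\big(\mathbb P^m(\cdot\mid s,a)\,\|\,\mathbb P^{m'}(\cdot\mid s,a)\big).$$
The update is
$$\hat\mu_h\leftarrow\arg\min_{m\in\mathcal M}\big\{2^j\eta\,\langle\phi_h,mf_h\rangle+\mathrm{KL}_\rho(m\|\hat\mu_h)\big\}.\tag{4}$$

For finite $\mathcal A$, an episode requires one convex–concave problem and $H$ convex programs, each of size polynomial in $|\mathcal S|,|\mathcal A|,d,H$. We assume that they are solved exactly.

## 5. Analysis

### 5.1 Star-Convex and Other Low-Dimensional Safe Sets

We first consider the LSVI-UCB algorithm of Jin et al. (2020), restricted to the announced sets. With $\phi_h^t=\phi(s_h^t,a_h^t)$ and $\Lambda_h^k=I+\sum_{t<k}\phi_h^t(\phi_h^t)^\top$, it computes
$$w_h^k=\theta_h+(\Lambda_h^k)^{-1}\sum_{t<k}\phi_h^tV_{h+1}^k(s_{h+1}^t),\qquad Q_h^k=\langle\phi,w_h^k\rangle+\beta\|\phi\|_{(\Lambda_h^k)^{-1}}.$$
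It plays a maximizer of $Q_h^k(s,\cdot)$ over $\mathcal A_h^k(s)$, and $V_h^k(s)$ is the maximum clipped to $[0,H]$.

**Theorem 5.1 (Regret under bounded empirical dimension).** Suppose that every map $\mathcal A_h^k$ lies in a fixed class of empirical dimension at most $D$. Let $L=\log(2dHK(1+D))$ and $\beta=c_\beta H\sqrt{(d^2+D)L}$, for a large enough absolute constant $c_\beta$. Then LSVI-UCB satisfies
$$\mathbb E\,\mathrm{Regret}(K)\le CH^2L\sqrt{d(d^2+D)K}.$$

**Comparison with Lemma 5.3 of Roknilamouki et al. (2025).** That lemma gives a class of value functions whose covering number is at least $|\mathcal S|$, and it motivates their pure-exploration phase. The functions there take values in $[0,1]$ and are totally ordered. On any $n$ states, they therefore split into $n/\kappa+1$ cells of diameter $\kappa$. Lemma B.1 below shows that uniform concentration holds for this class from the first episode, with no dependence on $|\mathcal S|$.

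### 5.2 The Cost of Data Dependence in Non-Star-Convex Spaces

Although that example is harmless, the obstacle it points to exists.

**Theorem 5.2 (Lower bound).** Let $J$ be an integer with $64\le J\le K$, and let $|\mathcal S|\ge2\cdot10^5K^2e^{J^2/(4K)}$. There are features, rewards and a transparent layer, with $H=2$ and at most $2^J$ possible safe-set maps, such that every learner has
$$\mathbb E\,\mathrm{Regret}(K)\ge c\sqrt{JK}$$
for some transition kernel satisfying Assumption 2.1. The instance can take either of two forms:

1. There are two actions and $d=3$.
2. The dimension is $d=5$, and the safe sets are $\{a:\langle\phi(s,a),\gamma^k\rangle\le1/2\}$, with costs in $[0,1]$ and a fixed zero-cost action at every state.

In the second form, star-convex feature sets would give regret $\tilde O(\sqrt K)$ on every state space, by Lemma 3.2 and Theorem 5.1. Without star-convexity the regret can be linear. Our main result shows that linear regret requires exponentially many states.

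**Theorem 5.3 (Regret under arbitrary safe sets).** Let $\mathcal S$ be finite and let Assumption 2.1 hold. Against every layer, Algorithm 1 plays only announced actions and satisfies
$$\mathbb E\,\mathrm{Regret}(K)\le91\,d^{7/4}H^{7/2}K^{3/4}\Gamma^{1/4}.$$

If the transition densities with respect to $\nu$ are bounded by $B$, one can take $\Gamma=\log B$, and the bound does not depend on $|\mathcal S|$.

**Corollary 5.4 (Minimax rates).** Fix $d\ge3$ and $H\ge2$.

1. For $K\ge200$ and $|\mathcal S|\ge(150K)^3$, the minimax regret is $\Theta(\min\{K,K^{3/4}\log^{1/4}|\mathcal S|\})$, both for arbitrary and for transparent layers.
2. In the same range, with two actions and the worst class of VC dimension at most $D_0$, where $D_0\ge64$, it is $\min\{\sqrt{D_0K},\,K^{3/4}\log^{1/4}|\mathcal S|,\,K\}$ up to a factor $O(\log K)$.
3. Let $\mathcal A$ be finite, and let $\mathcal G$ be any class that contains the map allowing all actions. The minimax regret for layers with values in $\mathcal G$ is $\tilde O(\sqrt K)$ if $\mathcal G$ has finite VC dimension, and $\Omega(K)$ otherwise.

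Algorithm 1 reads the safe sets at states it has never visited, whereas LSVI does not. This is necessary.

**Proposition 5.5 (Visited states do not suffice).** Suppose that a learner accesses the layer only by querying the current safe set at states of its choice, and that it makes at most $Q$ queries at unvisited states. If $|\mathcal S|\ge50K(Q+1)$, its expected regret is at least $K/11$ on some instance with $d=3$, $H=2$ and two actions.

Taking $Q=0$ shows that LSVI needs $\Omega(|\mathcal S|)$ episodes to reach small average regret, whatever the size of its bonus. Algorithm 1 needs $O(\log|\mathcal S|)$.

**Remark 5.6.** The proof of Theorem 5.3 allows any continuous rewards in $[0,1]$ that are announced together with the safe sets. Unknown linear rewards with 1-sub-Gaussian noise can thus be replaced by their clipped upper confidence bounds (Abbasi-Yadkori et al., 2011). This adds the sum of the confidence widths, which is $\tilde O(dH\sqrt K)$.

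## 6. Outline of the Proof

**Step 1: Decomposition.** Fix an episode. Let $V^*$ and $\hat V^*$ be the optimal safe values at $s_1$ in the true MDP and in the model. Then
$$V^*-V_1^\pi(s_1)=\underbrace{V^*-\hat V^*}_{\mathcal T_1}+\underbrace{\hat V^*-\hat V_1(s_1)}_{\mathcal T_2}+\underbrace{\hat V_1(s_1)-V_1^\pi(s_1)}_{\mathcal T_3}.$$
For each scale $j$, with its own policy and tests, define the test error
$$\mathcal E_j=\sum_{h=1}^H\mathbb E^\pi\big\|(\hat{\mathbb P}_h-\mathbb P_h)F_{h+1}(s_h,a_h)\big\|^2.$$
The expectation is under the true dynamics. Let $\bar{\mathcal E}^k=\sum_j\frac78\,8^{-j}\,2^j\mathcal E_j$ be the weighted error in episode $k$.

**Step 2: Replacing the Covering Number.** The tests depend on the data, but they are fixed before the episode is played. Online learning therefore controls their error.

**Lemma 6.1 (Test error).** $\sum_k\mathbb E\,\bar{\mathcal E}^k\le6H\sqrt{dK\Gamma}$.

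This controls the model only along the policy that is played. The design in (2) extends that control to every state and action.

**Lemma 6.2 (Optimism or a failed test).** Problem (2) has a saddle point. At scale $j$, with $\sigma=4^j\epsilon$:

1. $\mathcal T_2\le\sigma dH$ and $\mathcal T_3\le\sqrt{3H^3\mathcal E_j}$.
2. If $\mathcal E_j\le\sigma^2/(24dH^4)$, then $\mathcal T_1\le\sigma dH$.

**Step 3: Final Assembly.** The term $\mathcal T_1$ does not depend on $j$. If it is large, the test at the matching scale fails, and that failure is charged to Lemma 6.1. Large scales are drawn rarely and receive larger steps, which avoids any logarithmic loss.

**The lower bound.** Each state carries the outcomes of many coins, arranged in blocks of sizes $1,2,\dots,2^{J-1}$. Each block may hide one coin of bias $\alpha$. A biased coin in block $j$ is plausible but unconfirmed when its likelihood ratio is near $2^j$. These windows tile the range of the likelihood ratio, so at a typical time some coin is in doubt with constant probability. The layer makes the best action depend on that coin.

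This costs $\Omega(\alpha)$ per episode, for $K\approx J/\alpha^2$ episodes. All the hidden coins together have divergence only about $J\alpha^2$ from the uniform law. A random pool of $O(K^2e^{J\alpha^2})$ states can therefore simulate the experiment.

## 7. Conclusion

Data-dependent safe sets have a statistical cost in linear MDPs. On large state spaces, an arbitrary layer is as hard as a class of VC dimension about $\sqrt{K\log|\mathcal S|}$, which is far below the log-covering number $|\mathcal S|$.

The results have three limits. We have not determined the optimal powers of $d$ and $H$. The matching lower bound requires $|\mathcal S|$ to be polynomially large in $K$. Finally, the lower bound concerns a layer imposed on the agent, and it does not apply to an agent that may freeze or redesign its own estimator of a fixed constraint.

---

# Appendix

Appendix A reviews related work. Appendix B proves Lemma 3.2 and Theorem 5.1. Appendix C proves Theorem 5.3. Appendix D proves the lower bounds and Corollary 5.4.

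## A. Related Works

**Changing action sets and objectives.** Linear bandits keep $\tilde O(\sqrt K)$ regret under adaptive action sets (Abbasi-Yadkori et al., 2011; T. Jin, 2026). Theorem 5.2 shows that this fails at horizon two. Wu et al. (2021) use the same per-episode benchmark for adversarially announced rewards in tabular MDPs, with regret polynomial in $|\mathcal S|$. Chen and Zhang (2026) study RL with contextual action sets. Ghosh et al. (2022) meet a covering problem under cumulative constraints and resolve it with softmax policies. We know of no earlier bound for arbitrary adaptive safe sets in linear MDPs that is logarithmic in $|\mathcal S|$.

**Adaptive data analysis.** Correcting a synthetic distribution on the queries it gets wrong is the idea of private multiplicative weights (Hardt and Rothblum, 2010; Dwork et al., 2015). Those works hide the sample from the analyst, whereas our layer sees all of it. Elder (2016) used codes to create posteriors that remain uncertain in one direction even when both parties share a prior. Our lower bound builds on that idea and sustains the uncertainty over $\Omega(K)$ episodes with few states.

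**Techniques.** PAT combines value-targeted regression (Ayoub et al., 2020) with the reduction from decision making to online estimation (Foster et al., 2021). Problem (2) adapts the log-determinant barrier of Foster et al. (2020) to the $L_1$ position of Lewis (1978). The coupling in Lemma B.1 comes from smoothed online learning (Haghtalab et al., 2021; Block et al., 2022), and its double-sampling step is classical (Haussler and Welzl, 1987). The random pool of states is a form of soft covering (Wyner, 1975). Sun et al. (2019) proved a different exponential separation between model-based and model-free learning.

## B. Proofs for Low-Dimensional Safe Sets

### B.1 Proof of Lemma 3.2

For part 1, Sauer's lemma bounds the number of patterns on $n$ states by $(n|\mathcal A|+1)^{D_0}\le(2n)^{D_0\log_2(2|\mathcal A|)}$.

Part 2 uses the shrinking argument of Roknilamouki et al. By (1), $\|\gamma\|\le1$. Split the unit ball into at most $(17d/(\kappa\iota))^d\le(2/\kappa)^D$ cells of diameter $\kappa\iota/(4d)$. For $\gamma,\gamma'$ in one cell, all costs differ by at most $\Delta=\sqrt{2d}\,\kappa\iota/(4d)\le\iota$.

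Take a $\gamma$-safe feature. If its $\gamma$-cost is at most $\tau-\Delta$, it is $\gamma'$-safe. Otherwise, move it towards $\phi(s,a_s^0)$ until its $\gamma$-cost is $\tau-\Delta$. The new feature is $\gamma'$-safe and has moved by at most $2\sqrt{2d}\,\Delta/\tau\le\kappa$. The same holds with $\gamma$ and $\gamma'$ exchanged. $\square$

### B.2 Concentration without sup-norm covers

We use two results of Abbasi-Yadkori et al. (2011, Theorem 1 and Lemma 11). Let the vectors $\phi_t$ be predictable with $\|\phi_t\|^2\le2d$, and let $\Lambda_k=I+\sum_{t<k}\phi_t\phi_t^\top$. For conditionally centered $H$-sub-Gaussian noise $\zeta_t$, with probability at least $1-\delta$ and for all $k\le K$,
$$\Big\|\sum_{t<k}\phi_t\zeta_t\Big\|_{\Lambda_k^{-1}}^2\le H^2\big(d\log(1+2K)+2\log(1/\delta)\big).\tag{5}$$
Deterministically,
$$\sum_{k\le K}\min\{1,\|\phi_k\|^2_{\Lambda_k^{-1}}\}\le2d\log(1+2K).\tag{6}$$

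**Lemma B.1.** Fix a step $h$, a number $\delta\in(0,1)$ and a class $\mathcal V$ of functions $\mathcal S\to[0,H]$. Put $n=\lceil2dK/\delta\rceil$ and $\kappa=K^{-1/2}$. Suppose that on any $2n$ states, $\mathcal V$ splits into at most $N$ cells of sup-norm diameter $\kappa$. Then, for any learner and layer, with probability at least $1-5\delta$ and for all $k\le K$ and $V\in\mathcal V$,
$$\Big\|\sum_{t<k}\phi_h^t\big[V(s_{h+1}^t)-\mathbb P_hV(s_h^t,a_h^t)\big]\Big\|_{(\Lambda_h^k)^{-1}}\le CH\sqrt{d\log(1+2K)+\log(N/\delta)}.$$

**Proof.** *Domination.* Let $\bar\nu=\mathbb E_{(s,a)\sim\rho}\mathbb P_h(\cdot\mid s,a)$. By (1),
$$\mathbb P_h(s'\mid s,a)=\mathbb E_{(\tilde s,\tilde a)\sim\rho}\big[\langle\phi(s,a),\phi(\tilde s,\tilde a)\rangle\,\mathbb P_h(s'\mid\tilde s,\tilde a)\big]\le2d\,\bar\nu(s').$$
We may therefore generate the states $s_{h+1}^t$ by rejection sampling from one i.i.d. stream with law $\bar\nu$. This uses $2dK$ proposals in expectation. With probability at least $1-\delta$, the states occupy distinct positions in the list $X$ of the first $n$ proposals.

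*Double sampling.* Let $X'$ be an independent sample of size $n$ from $\bar\nu$, and let $m=\lceil\log_2(N^2/\delta)\rceil$. Call $V,V'\in\mathcal V$ *close* if $|V-V'|\le\kappa$ on $X'$. We claim that:

- (a) with probability at least $1-\delta$, every close pair has $|V-V'|>5\kappa$ at no more than $m$ positions of $X$;
- (b) with probability at least $1-2\delta$, every close pair has $\bar\nu(|V-V'|>5\kappa)\le(m+1)/n$.

For (a), condition on the unordered pairs $\{X_i,X_i'\}$ and choose one representative per cell on these $2n$ states. If a close pair violates (a), its representatives differ by more than $3\kappa$ at more than $m$ positions, all of which fall in $X$. Under independent swaps of $X_i$ and $X'_i$, this has probability at most $2^{-m}$. A union bound over $N^2$ pairs proves (a).

If $X'$ violates (b), then (a) fails with conditional probability at least $1/2$, because a binomial median is at least the integer part of the mean. This proves (b).

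*Conclusion.* Choose at most $N$ representatives using $X'$ alone. They are independent of the interaction, so (5) with confidence $\delta/N$ applies to each of them. Every $V$ is close to a representative $V_0$. For $W=V-V_0$, claims (a) and (b) give
$$\sum_tW(s_{h+1}^t)^2\le25+H^2m,$$
$$\sum_t\big(\mathbb P_hW(s_h^t,a_h^t)\big)^2\le25+\frac{2dK}nH^2(m+1)\le25+H^2(m+1).$$
Every real sequence $y$ satisfies $\|\sum_{t<k}\phi_h^ty_t\|_{(\Lambda_h^k)^{-1}}\le\|y\|$. Apply this to the residuals of $W$ and add the bound for $V_0$. $\square$

### B.3 Proof of Theorem 5.1

Every $V_h^k$ is the clipped version of a function
$$s\mapsto\max_{x\in\phi(s,G(s))}\{\langle x,w\rangle+\|Mx\|\},$$
where $G$ is in the given class and $\|w\|,\|M\|\le R=1+H\sqrt K+\beta\sqrt d$. The objective is $2R$-Lipschitz in $x$ and $\sqrt{2d}$-Lipschitz in each of $w$ and $M$.

Take $\delta=1/(5HK)$. Combining the cells of Definition 3.1 with Euclidean nets for $w$ and $M$, we can apply Lemma B.1 with $\log N\le C(d^2+D)\log(2dHK\beta)$. The ridge term contributes at most $\|\mu_hV_{h+1}^k\|\le H$. For large enough $c_\beta$, it follows that with probability at least $1-1/K$,
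$$\big|\langle\phi,w_h^k\rangle-r_h-\mathbb P_hV_{h+1}^k\big|\le\beta\|\phi\|_{(\Lambda_h^k)^{-1}}\quad\text{for all }s,a,h,k.$$

Whether this holds for episode $k$ is determined before that episode is played. When it holds, backward induction gives $V_h^k\ge V_h^{*,k}\ge V_h^{\pi^k}$. At the chosen action,
$$V_h^k-V_h^{\pi^k}\le\mathbb P_h(V_{h+1}^k-V_{h+1}^{\pi^k})+\min\{H,\ 2\beta\|\phi\|_{(\Lambda_h^k)^{-1}}\}.$$
Unrolling, and then applying Cauchy–Schwarz and (6), gives
$$\mathbb E\,\mathrm{Regret}(K)\le H+2\beta H\sqrt{2dK\log(1+2K)}.\qquad\square$$

## C. Proof Steps of Theorem 5.3

### C.1 Proof of Lemma 6.1

Fix $h$ and an episode. Write $m$ and $m^+$ for the model before and after (4). Put $\eta'=2^j\eta$ and $\ell(m')=\langle\phi_h,m'f_h\rangle$.

On the support of $\rho$, every iterate gives positive probability to every state. This holds initially, and it is preserved because $x\log x$ has slope $-\infty$ at zero and $\mathcal M$ is convex. First-order optimality and the three-point identity for relative entropy therefore give
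$$\eta'\ell(m^+-\mu_h)\le\mathrm{KL}_\rho(\mu_h\|m)-\mathrm{KL}_\rho(\mu_h\|m^+)-\mathrm{KL}_\rho(m^+\|m).$$
Since $|f_h|\le2$, equation (1) and Pinsker's inequality give
$$\ell(m-m^+)\le\sqrt{2d}\,\Big(\mathbb E_\rho\big[(\mathbb P^mf_h-\mathbb P^{m^+}f_h)^2\big]\Big)^{1/2}\le4\sqrt{d\,\mathrm{KL}_\rho(m^+\|m)}.$$
Combining these with $4\eta'\sqrt{dx}-x\le4d\eta'^2$, we obtain
$$\eta'\ell(m-\mu_h)\le\mathrm{KL}_\rho(\mu_h\|m)-\mathrm{KL}_\rho(\mu_h\|m^+)+4d\eta'^2.\tag{7}$$

The test $F_{h+1}$ is fixed before $s_{h+1}$ is drawn. Conditionally on everything up to $(s_h,a_h)$,
$$\mathbb E\,\ell(m-\mu_h)=\big\|(\hat{\mathbb P}_h-\mathbb P_h)F_{h+1}(s_h,a_h)\big\|^2.$$
Sum (7) over episodes and steps and take expectations. The initial divergence is at most $\Gamma$, and $\mathbb E\,4^j=7/4$. Hence
$$\sum_k\mathbb E\,\bar{\mathcal E}^k\le H\big(\Gamma/\eta+7d\eta K\big)=2H\sqrt{7dK\Gamma}\le6H\sqrt{dK\Gamma}.\qquad\square$$

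### C.2 Proof of Lemma 6.2

**The saddle point.** Fix $q$. The objective is strictly convex in $A_h$, and it tends to infinity when $A_h$ becomes singular or unbounded. It is differentiable because $\langle\phi,u\rangle=1$ keeps $\phi$ away from zero. With $\Sigma=\mathbb E_{q_h}[\phi\phi^\top/\|A_h\phi\|]$, its unique minimizer satisfies
$$\tfrac12(A_h\Sigma+\Sigma A_h)=A_h^{-1}-\lambda I.$$
In an eigenbasis of $A_h$, this forces $\Sigma$ to be diagonal. Hence
$$B_h:=\mathbb E_{q_h}[g_h\phi_h^\top]=A_h\Sigma=A_h^{-1}-\lambda I\succeq0,\qquad\mathbb E_{q_h}\|A_h\phi\|=\operatorname{tr}(A_hB_h)\le d.\tag{8}$$

Since $\|B_h\|\le\sqrt{2d}$, every such minimizer lies in the compact convex set
$$(\lambda+\sqrt{2d})^{-1}I\preceq A_h\preceq\lambda^{-1}I.$$
The occupancy measures form a weakly compact convex set, on which the objective is continuous and affine. The minimax theorem on these two sets gives a saddle point. Its matrices are the unconstrained minimizers, so (8) holds there.

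**Part 1.** Let $W$ be the optimal safe value in the model for the reward $r_h+\sigma\|A_h\phi\|$. The policy $\pi$ attains it, so (8) gives $W\le\hat V_1(s_1)+\sigma dH$. Both $\hat V^*$ and $U_1(s_1)$ are at most $W$. Therefore
$$\mathcal T_2\le\sigma dH,\qquad U_1(s_1)\le\hat V^*+\sigma dH.\tag{9}$$

Let $\xi_h=\mathbb E^\pi\|(\hat{\mathbb P}_h-\mathbb P_h)F_{h+1}(s_h,a_h)\|$, so that $\sum_h\xi_h\le\sqrt{H\mathcal E_j}$. Telescoping along a true trajectory gives
$$\mathcal T_3=\sum_h\mathbb E^\pi\big[(\hat{\mathbb P}_h-\mathbb P_h)\hat V_{h+1}(s_h,a_h)\big]\le\sqrt3H\sum_h\xi_h\le\sqrt{3H^3\mathcal E_j}.$$

**Part 2.** Let $e_h=(\mu_h-\hat\mu_h)U_{h+1}$. Then $\langle\phi,e_h\rangle=(\mathbb P_h-\hat{\mathbb P}_h)U_{h+1}$ lies in $[-H,H]$, so $\|e_h\|\le H$ by (1).

Let $\bar B_h=\mathbb E^\pi[g_h\phi_h^\top]$ be the true counterpart of $B_h$. The $U$-component of the test gives
$$\|\bar B_he_h\|\le\mathbb E^\pi|\langle\phi_h,e_h\rangle|\le\sqrt3H\xi_h.$$
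Since $B_h=\Psi_{1,h}(s_1)$, telescoping and the $\Psi$-component give
$$\|B_h-\bar B_h\|=\Big\|\sum_{l<h}\mathbb E^\pi\big[(\hat{\mathbb P}_l-\mathbb P_l)\Psi_{l+1,h}(s_l,a_l)\big]\Big\|\le\sqrt{6dH}\sum_{l<h}\xi_l.$$
By (8) and the hypothesis on $\mathcal E_j$,
$$\|A_h^{-1}e_h\|\le\lambda H+\|\bar B_he_h\|+H\|B_h-\bar B_h\|\le\frac\sigma2+\sqrt{6d}\,H^2\sqrt{\mathcal E_j}\le\sigma.$$
Consequently, at every state and action,
$$(\mathbb P_h-\hat{\mathbb P}_h)U_{h+1}=\langle A_h\phi,A_h^{-1}e_h\rangle\le\sigma\|A_h\phi\|.$$
Since $V_h^{*,k}\le H$, backward induction gives $V_h^{*,k}\le U_h$. With (9), this yields $\mathcal T_1\le\sigma dH$. $\square$

### C.3 Proof of Theorem 5.3

Condition on the history and on the safe sets of episode $k$. This fixes $\mathcal T_1$ and all the $\mathcal E_j$.

Suppose that $\mathcal T_1>\epsilon dH$, and let $i$ be the largest integer with $4^i\epsilon dH<\mathcal T_1$. Lemma 6.2 forces $\mathcal E_i>16^i\epsilon^2/(24dH^4)$. Hence
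$$\bar{\mathcal E}^k\ge\frac78\cdot\frac{4^i\epsilon^2}{24dH^4},\qquad\text{while}\qquad\mathcal T_1\le4^{i+1}\epsilon dH.$$
In every case, therefore,
$$\mathcal T_1\le\epsilon dH+110\,d^2H^5\,\bar{\mathcal E}^k/\epsilon.$$
Averaging over $j$, and using the AM–GM inequality for $\mathcal T_3$,
$$\mathbb E_j\mathcal T_2\le\tfrac74\epsilon dH,\qquad\mathbb E_j\mathcal T_3\le\tfrac14\epsilon H+3H^2\bar{\mathcal E}^k/\epsilon.$$
We add the three bounds, sum over $k$ and apply Lemma 6.1:
$$\mathbb E\,\mathrm{Regret}(K)\le3\epsilon dHK+\frac{678\,d^{5/2}H^6\sqrt{K\Gamma}}\epsilon\le91\,d^{7/4}H^{7/2}K^{3/4}\Gamma^{1/4}.\qquad\square$$

## D. Proofs of the Lower Bounds

### D.1 A posterior that stays in doubt

Let $\alpha=\sqrt{J/(4K)}\le1/2$. Let $I$ be the disjoint union of blocks $I_0,\dots,I_{J-1}$ with $|I_j|=2^j$. We call its elements coins.

Independently for each block, let $\omega_j=\emptyset$ with probability $1/2$, and otherwise let $\omega_j$ be uniform on $I_j$. The selected coins are *biased*. Given $\omega$, a sample $z\in\{\pm1\}^I$ has density
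$$f_\omega(z)=\prod_{j:\,\omega_j\ne\emptyset}(1+\alpha z_{\omega_j})$$
with respect to the uniform distribution. After independent samples $z^1,\dots,z^t$, the posterior probability that $i\in I_j$ is biased is
$$p_i=\frac{W_i}{2^j+\sum_{i'\in I_j}W_{i'}},\qquad W_i=\prod_{l\le t}(1+\alpha z_i^l).\tag{10}$$
Let $\hat\imath$ be the first coin with $p_i\in[1/4,2/3]$, or a fixed coin if there is none. Let $Y\in\{0,1\}$ indicate that $\hat\imath$ is biased.

**Lemma D.1.** For $K/2\le t\le K$, every guess of $Y$ based on $z^1,\dots,z^t$ and independent randomness is wrong with probability at least $1/36$.

**Proof.** Let $W$ have the law of $W_i$ for a biased coin. By Markov's inequality,
$$\Pr(W<1)\le\mathbb EW^{-1/2}=\Big(\frac{\sqrt{1+\alpha}+\sqrt{1-\alpha}}2\Big)^t\le e^{-t\alpha^2/8}\le e^{-1},$$
$$\Pr(W\ge2^J)\le2^{-J}(1+\alpha^2)^t\le2^{-J}e^{J/4}<0.1.$$
Thus $\Pr(1\le W<2^J)\ge1/2$.

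Let $E_j$ be the event that
$$\omega_j\ne\emptyset,\qquad2^j\le W_{\omega_j}<2^{j+1},\qquad\sum_{i\in I_j\setminus\{\omega_j\}}W_i\le2^{j+1}.$$
On $E_j$, formula (10) gives $p_{\omega_j}\in[1/4,2/3]$. Given $\omega_j$, the other coins of the block are independent of $W_{\omega_j}$ and have $\mathbb EW_i=1$. Markov's inequality then gives
$$\Pr(E_j)\ge\tfrac14\Pr(2^j\le W<2^{j+1}),\qquad\text{so}\qquad\sum_j\Pr(E_j)\ge\tfrac18.$$
The events $E_j$ are independent, so one of them occurs with probability at least $1-e^{-1/8}>1/9$. Whenever $p_{\hat\imath}\in[1/4,2/3]$, any guess is wrong with probability at least $1/4$ given the samples. $\square$

### D.2 Proof of Theorem 5.2

**The instance.** Let $n=\lfloor(|\mathcal S|-1)/2\rfloor$ and $\chi=e^{J\alpha^2}$, so that $n\ge9\cdot10^4K^2\chi$. Give each $x\in[n]$ a label $z(x)\in\{\pm1\}^I$, known to the learner. Define
$$P_\omega(x)=\frac{f_\omega(z(x))}{nZ},\qquad Z=\frac1n\sum_xf_\omega(z(x)).$$
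The states are $s_1$ and the pairs $(b,x)$ with $b\in\{0,1\}$ and $x\in[n]$. Write $\mathbf e_1,\mathbf e_2,\dots$ for the standard basis. In the first form the actions are $0$ and $1$, and
$$\phi(s_1,b)=\mathbf e_{b+1},\qquad\phi((0,x),a)=\mathbf e_1+\big(\tfrac12+\tfrac\alpha4\big)\mathbf e_3,\qquad\phi((1,x),a)=\mathbf e_1+a\mathbf e_3.$$
Any spare state has feature $\mathbf e_1$. The reward is the third coordinate.

Coordinate $b+1$ of $\mu_1$ is the law of $(b,x)$ with $x\sim P_\omega$. The first two coordinates of $\mu_2$ are the point mass at $s_1$. All other coordinates vanish. Assumption 2.1 holds, and each episode reveals one independent draw from $P_\omega$, whatever the learner does.

Before episode $t+1$, the layer computes $\hat\imath$ by applying (10) to the labels of the observed draws $x_1,\dots,x_t$. It forbids action $1$ at $(1,x)$ when $z_{\hat\imath}(x)=-1$, and it forbids nothing else. This layer is transparent and has fewer than $2^J$ possible maps. Choosing branch $b=0$ at $s_1$ is worth $1/2+\alpha/4$. The optimal value of branch $1$ is
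$$v=P_\omega\{x:z_{\hat\imath}(x)=1\}.$$

**The same instance with a linear constraint.** Take the action set $\{0\}\sqcup I$ and distinct numbers $y_i\in[1,2]$. Action $0$ keeps its features. At $s_1$ and at $(0,x)$, every action $i$ copies action $1$. At $(1,x)$, action $i$ has feature
$$\mathbf e_1+\mathbf e_3+y_i\mathbf e_4+y_i^{-1}\mathbf e_5\quad\text{if }z_i(x)=1,\qquad\mathbf e_1\quad\text{otherwise}.$$
The layer announces $\gamma=(y_{\hat\imath}^{-1}\mathbf e_4+y_{\hat\imath}\mathbf e_5)/4$. A rewarding action $i$ at $(1,x)$ has cost $(y_i/y_{\hat\imath}+y_{\hat\imath}/y_i)/4\in[1/2,1]$, which equals $1/2$ only if $i=\hat\imath$. All other costs are zero. The two branches have the same values as before, so the rest of the proof covers both forms.

**Random labels.** Draw the labels independently and uniformly, and draw $\omega$ from its prior. Fix $t\in[K/2,K-1]$. Let $\mathsf R$ be the resulting law of $(\omega,z(\cdot),x_1,\dots,x_t)$. The branch $b$ chosen in episode $t+1$ is a function of the labels, the draws and the learner's independent randomness.

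We compare $\mathsf R$ with a second law $\mathsf P$. Under $\mathsf P$, the variable $\omega$ has the same prior, and $x_1,\dots,x_t$ are uniformly random distinct indices. Their labels are independent with density $f_\omega$, and all other labels are uniform. On tuples of distinct indices,
$$\frac{\mathsf R}{\mathsf P}=Z^{-t}\prod_{l=0}^{t-1}\Big(1-\frac ln\Big).\tag{11}$$
Under $\mathsf P$, the indices and the other labels carry no further information about $\omega$. Lemma D.1 therefore gives $\mathsf P(b\ne Y)\ge1/36$.

**The pool is accurate.** Let $\psi$ be either the constant $1$ or the function $z\mapsto\mathbf 1\{z_{\hat\imath}=1\}$. Put $Z_\psi=\frac1n\sum_x(f_\omega\psi)(z(x))$, and let $\bar\psi$ be the mean of $\psi$ under the density $f_\omega$. Thus $\bar\psi$ equals $1$ in the first case and $(1+\alpha Y)/2$ in the second.

Under the uniform law, $\mathbb Ef_\omega^2\le(1+\alpha^2)^J\le\chi$. Each of the $t$ observed labels therefore contributes at most $2\chi/n$ to $\mathbb E_{\mathsf P}|Z_\psi-\bar\psi|$. Given $\omega$, the draws and their labels, the remaining terms $(f_\omega\psi)(z(x))-\bar\psi$ are independent and centered, with variance at most $\chi$. Hence
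$$\mathbb E_{\mathsf P}|Z_\psi-\bar\psi|\le\frac{2K\chi}n+\sqrt{\frac\chi n}\le\frac1{150K}.$$
Let $E$ be the event that $b\ne Y$ and that $|Z_\psi-\bar\psi|\le1/K$ for both choices of $\psi$. By Markov's inequality,
$$\mathsf P(E)\ge\frac1{36}-\frac2{150}\ge\frac1{72}.$$

**Final step.** On $E$, the ratio (11) is at least $e^{-1}(1-K^2/n)\ge1/3$. Thus $\mathsf R(E)\ge1/216$. Also on $E$,
$$\Big|v-\frac{1+\alpha Y}2\Big|\le\frac2{K-1}\le\frac\alpha8,$$
because $\alpha\ge4/\sqrt K$ and $K\ge64$. Choosing $b\ne Y$ then loses at least $\alpha/8$.

There are at least $K/3$ admissible values of $t$, and the regret of every episode is non-negative. Averaged over the labels and $\omega$, the regret is therefore at least
$$\frac K3\cdot\frac1{216}\cdot\frac\alpha8=\frac{\sqrt{JK}}{10368}.$$
The learner was allowed to depend on the labels. Hence, for some fixed labelling, every learner has at least this regret on average over $\omega$, and so for some $\omega$. $\square$

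### D.3 Proof of Corollary 5.4

The upper bounds follow from Theorem 5.1, Theorem 5.3, Lemma 3.2 and the trivial bound $HK$. The hard instances extend to larger $d$ and $H$ by adding zero coordinates and steps without reward.

For part 1, take $J=\min\{K,\lfloor\sqrt{K\log|\mathcal S|}\rfloor\}$. The hypotheses give $J\ge64$ and
$$2\cdot10^5K^2e^{J^2/(4K)}\le2\cdot10^5K^2|\mathcal S|^{1/4}\le|\mathcal S|,$$
so Theorem 5.2 applies. For part 2, also cap $J$ at $D_0$. A class of at most $2^J$ maps has VC dimension at most $J$.

For part 3, suppose that the VC dimension is infinite. Since $\mathcal A$ is finite, there is an action $a^\dagger$ such that $\mathcal G$ shatters arbitrarily large sets of pairs $(s,a^\dagger)$. Place the first form of the instance, with $J=K$, on the states of such a set. Let $a^\dagger$ play the role of action $1$, and let all other actions copy action $0$.

At step 1, announce the map that allows all actions. At step 2, announce a map in $\mathcal G$ that allows $a^\dagger$ at $(1,x)$ exactly when $z_{\hat\imath}(x)=1$. The values of the two branches are unchanged, so the regret is $\Omega(K)$. $\square$

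### D.4 Proof of Proposition 5.5

Use the two-action instance of Appendix D.2, with branch $0$ paying $1/2$. Here $n\ge20K(Q+1)$. Let $x$ be uniform on a hidden, uniformly random set $T\subseteq[n]$ of size $8K$.

Before episode $k$, the layer draws a fair bit $Y_k$. It allows action $1$ at $(1,x)$ exactly when $Y_k=1$ and $x$ is an element of $T$ not drawn in an earlier episode. Branch $1$ is worth at least $7/8$ if $Y_k=1$, and zero otherwise. Choosing $b\ne Y_k$ therefore loses at least $3/8$.

Call a query a *hit* if it concerns an element of $T$ that has not yet been drawn. Condition on the draws and on all earlier queries having missed. The undrawn part of $T$ is then uniform among the indices that have been neither drawn nor queried. The probability of ever making a hit is thus at most
$$\frac{8KQ}{n-Q-K}\le\frac12.$$

Until a hit occurs, the answers received before the first action of episode $k$ do not depend on $Y_k$. The event that no hit has occurred by then is therefore independent of $Y_k$, and on that event so is the chosen branch. Each episode has expected regret at least $\frac12\cdot\frac12\cdot\frac38>\frac1{11}$. Averaging over $T$ gives the required instance. $\square$
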